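\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ns}[1]{\|#1\|_\Sigma}

\begin{document}
\title{Sharp finite sample risk of minimum norm interpolators in the ridge function model without monotonicity of the link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk of the minimum norm interpolator is precisely known in the linear model. For ridge function models, Caron and Chr\'etien \cite{CC} gave a finite sample prediction bound when the link is strictly monotonic, but this bound stays above the noise level. When the link is not one-to-one, the interpolator also has to choose a preimage of every response, which is in general a non-convex problem. Slow upper rates were known in this case for two particular links and Gaussian designs \cite{ZDKS}. We treat all continuous links and anisotropic subGaussian designs with possibly dependent coordinates, in the strongly overparametrised regime. Under a thin shell condition on the design and a quadratic growth condition, automatic for strictly monotonic links, we prove matching upper and lower bounds of the same order as in the linear model. We also obtain a linear expansion of the interpolator, hence the exact leading term of its risk, and a prediction bound with no noise floor. The proof rests on the observation that optimality at the population level forces changes of preimage to be sparse.
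\end{abstract}

\section{Introduction}

Predictors with many more parameters than observations can fit noisy data exactly and still predict well. Since the work of Belkin et al.\ \cite{BHMM}, this phenomenon has been explained in detail for the linear model, first asymptotically \cite{HMRT}, then through finite sample bounds that are sharp up to constants \cite{BLLT,TB,LS} and through deterministic equivalents \cite{CM}.

A first step beyond linearity is the ridge function, or single index, model
\begin{equation}\label{model}
\E[Y_i\mid X_i]=f(X_i^\top\theta^*),\qquad i=1,\dots,n,
\end{equation}
where $\theta^*\in\R^p$ and the link $f$ is known. A minimum norm interpolator is any
\begin{equation}\label{mni}
\hat\theta\in\operatorname{argmin}\{\|\theta\|_2:\ f(X_i^\top\theta)=Y_i,\ i=1,\dots,n\}.
\end{equation}
Caron and Chr\'etien \cite[Theorem 3.1]{CC} bound its prediction error for strictly monotonic $f$. Their bound contains both the noise of the new observation and the full size of the signal, so it does not tend to zero.

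For strictly monotonic $f$, the estimator is a linear function of the values $f^{-1}(Y_i)$. Other links are of a different nature. For the ReLU link, \eqref{mni} has inequality constraints. For $f(z)=|z|$, it is a minimisation over $2^n$ sign patterns. The selected preimages depend on the whole design, and could a priori align with its worst directions. Zhou, Dai, Koehler and Srebro \cite{ZDKS} proved consistency in a suitable loss for these two links and Gaussian designs, with slow rates and no lower bound.

We determine the error of $\hat\theta$ for general continuous links. Its target is the minimiser $\bar\theta$ of the mean squared distance from $X^\top\theta$ to $f^{-1}(\{Y\})$. Theorem \ref{thm:rate} shows that the squared distance to this target has the order of the bias plus the variance of a linear model. Theorem \ref{thm:exact} gives the leading term, in which the freedom to choose preimages appears through a single Hessian matrix. Theorem \ref{thm:pred} is the resulting prediction bound.

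\section{Distance of the minimum norm interpolators to their target}

\subsection{Statistical model}

The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$. The general theorems of this section do not use \eqref{model}.

\begin{assump}\label{a:link}
The link $f:\R\to\R$ is continuous and $Y\in f(\R)$ almost surely. We write $S=f^{-1}(\{Y\})$.
\end{assump}

\begin{assump}\label{a:design}
We have $X=AZ$, where $\E ZZ^\top=I$ and $\|a^\top Z\|_{\psi_2}\le K\|a\|_2$ for all $a$. The matrix $\Sigma=AA^\top$ has rank larger than $n$, and $\|\Sigma\|\le e^n\lambda$, where $\lambda>0$ is defined by
\[
\tr M=n,\qquad M=\Sigma(\Sigma+\lambda I)^{-1}.
\]
\end{assump}

After restriction to the range of $\Sigma$, we may and do assume that $\Sigma$ is invertible and $A=\Sigma^{1/2}$. We write $\|h\|_H^2=h^\top Hh$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let
\[
L(\theta)=\E\,\dist(X^\top\theta,S)^2 .
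\]
This loss was identified in \cite{Sh} for invertible links, and in \cite{ZDKS} for the ReLU and the absolute value.

\begin{assump}\label{a:noise}
The function $L$ has a minimiser $\bar\theta$. If $X^\top\bar\theta+\xi$ denotes the point of $S$ nearest to $X^\top\bar\theta$ (the larger one in case of a tie), then $\|\xi\|_{\psi_2}\le\sigma$ for some $\sigma>0$.
\end{assump}

The variable $\xi$ need not be independent of $X$, nor centred given $X$.

\begin{assump}\label{a:growth}
For some $\mu\in(0,1]$ and all $\theta\in\Theta$,
\[
L(\theta)-L(\bar\theta)\ge\mu\ns{\theta-\bar\theta}^2 .
\]
Here $\Theta=\R^p$, unless $f$ is even. In that case $\Theta=\{\theta:\theta^\top\Sigma\bar\theta\ge0\}$, and the sign of $\hat\theta$ is chosen so that $\hat\theta\in\Theta$.
\end{assump}

\textbf{Notation.} The number $\lambda$ is the effective regularisation of \cite{CM}. The associated bias and variance are
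\[
B=\ns{(I-M)\bar\theta}^2,\qquad V=\frac1n\tr M^2 .
\]
The letters $c,C$ denote positive constants depending only on $K$ and $\mu$. Throughout, $\nu$ is any number with
\begin{equation}\label{nu}
\max(V,1/n)\le\nu\le c,
\end{equation}
for a sufficiently small $c$, and
\[
r^2=B+\sigma^2\nu,\qquad
\pi_\nu=\mathbb P\Big(\max_{i\le n}\Big|\frac1nZ_i^\top MZ_i-1\Big|>\nu^{2/3}\Big).
\]
The thin shell probability $\pi_\nu$ is negligible for the usual designs.
\begin{itemize}
\item If $A=I$ and $\|Z\|_2=\sqrt p$, then $M=(n/p)I$, $V=n/p$ and $\pi_\nu=0$. Thus $V\le c$ is, up to the constant, the overparametrised regime of \cite{CC}.
\item If $A$ is arbitrary and $Z$ has independent centred coordinates, the Hanson--Wright inequality gives $\pi_\nu\le2n\exp(-cn\nu^{2/3})\le2e^{-n\nu}$.
\end{itemize}

\subsection{Order and leading term of the distance}

Let $\zeta=\frac1n\sum_i\xi_iX_i$ and $\Omega=\E[\xi^2XX^\top]$. We will see that $\E\zeta=0$. For a deterministic symmetric matrix $H$ with $\mu\Sigma\preceq H\preceq\Sigma$, put $h_H=(H+\lambda I)^{-1}(\zeta-\lambda\bar\theta)$ and
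\[
\cR_H=\E\ns{h_H}^2=\lambda^2\ns{(H+\lambda I)^{-1}\bar\theta}^2+\frac1n\tr\big[\Sigma(H+\lambda I)^{-1}\Omega(H+\lambda I)^{-1}\big].
\]
For $1\le s\le n\nu$, put $\Delta_s=\big(\nu^{1/26}+\sqrt{s/(n\nu)}\big)r^2$. The next two theorems are proved in Appendices \ref{app:A} and \ref{app:B}. Their conclusions hold simultaneously for all solutions of \eqref{mni}.

\begin{theo}[Matching bounds]\label{thm:rate}
Let Assumptions \ref{a:link}--\ref{a:growth} and \eqref{nu} hold. With probability at least $1-Ce^{-n\nu}-\pi_\nu$, problem \eqref{mni} has a solution and
\[
\ns{\hat\theta-\bar\theta}^2\le C(B+\sigma^2\nu).
\]
For $1\le s\le n\nu$, with probability at least $1-Ce^{-s}-\pi_\nu$,
\[
\frac14\cR_\Sigma-C\Delta_s\le\ns{\hat\theta-\bar\theta}^2\le\frac4{\mu^2}\cR_\Sigma+C\Delta_s .
\]
\end{theo}

\begin{theo}[Leading term]\label{thm:exact}
There is a constant $C_0=C_0(K,\mu)$ with the following property. Under the same assumptions, let $\mu\Sigma\preceq H\preceq\Sigma$ and
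\[
\omega=\sup_{0<\ns h\le C_0r}\frac{|L(\bar\theta+h)-L(\bar\theta)-h^\top Hh|}{\ns h^2}.
\]
With probability at least $1-Ce^{-n\nu}-\pi_\nu$,
\[
\ns{\hat\theta-\bar\theta-h_H}\le C\big(\nu^{1/26}+\sqrt\omega\big)r .
\]
For $1\le s\le n\nu$, with probability at least $1-Ce^{-s}-\pi_\nu$,
\[
\big|\ns{\hat\theta-\bar\theta}^2-\cR_H\big|\le C\big(\Delta_s+\sqrt\omega\,r^2\big).
\]
\end{theo}

\begin{rem}\label{rem:match}
Lemma \ref{lem:hH} gives $\cR_\Sigma/4\le\cR_H\le\cR_\Sigma/\mu^2$. Suppose that the noise is non-degenerate, in the sense that $\Omega\succeq c_0\sigma^2\Sigma$. Then
\[
B+c_0\sigma^2V\le\cR_\Sigma\le B+C\sigma^2V .
\]
Take $\nu=V$, let $s$ be a small multiple of $nV$, and allow the constants to depend on $c_0$. For $C/n\le V\le c$, we obtain
\[
c(B+\sigma^2V)\le\ns{\hat\theta-\bar\theta}^2\le C(B+\sigma^2V)
\]
with probability at least $1-Ce^{-cnV}-\pi_V$. If $V$, $\omega$ and $\pi_V$ tend to $0$ and $nV\to\infty$, then $\ns{\hat\theta-\bar\theta}^2/\cR_H\to1$ in probability.
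\end{rem}

\subsection{The case of some classical links}

Write $\varepsilon=Y-f(X^\top\theta^*)$ and $\psi(x)=\frac2\pi(\sqrt{1-x^2}+x\arcsin x)$.

\begin{cor}\label{cor:ex}
Under Assumptions \ref{a:link}--\ref{a:noise} and \eqref{nu}, both theorems apply in the following cases. In (b)--(d), $X$ is centred Gaussian and $\theta^*\ne0$.
\begin{itemize}
\item[(a)] $f$ is strictly monotonic. Then $\bar\theta=\Sigma^{-1}\E[f^{-1}(Y)X]$, $\mu=1$, $H=\Sigma$ and $\omega=0$.
\item[(b)] $f(z)=\max(z,0)$ and \eqref{model} holds. Then $\bar\theta=\theta^*$, $\xi=\varepsilon$, $\mu=1/4$, $H=\Sigma/2$ and $\omega\le Cr/\ns{\theta^*}$.
\item[(c)] $f(z)=|z|$ and \eqref{model} holds. Then one can take $\bar\theta=\theta^*$, and $|\xi|=|\varepsilon|$, $\mu=1-2/\pi$, $H=\Sigma$, $\omega\le Cr/\ns{\theta^*}$.
\item[(d)] $f(z)=|z|$ and $Y=|X^\top\theta^*+\varepsilon'|$, where $\rho=\ns{\theta^*}<1$ and $\varepsilon'\sim N(0,1-\rho^2)$ is independent of $X$. Then one can take $\bar\theta=\psi(\rho)\theta^*/\rho$, and $\mu=1-\psi(0)/\psi(\rho)$, $\omega\le C_\rho r$, with
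\[
H=\gamma\Sigma+(1-\gamma)\frac{\Sigma\theta^*\theta^{*\top}\Sigma}{\rho^2},\qquad\gamma=\frac{\rho\psi'(\rho)}{\psi(\rho)}<1 .
\]
\end{itemize}
\end{cor}

\begin{proof}
In (a), $L$ is a least squares risk.

For (b), put $U=X^\top\theta^*$ and $t=X^\top h$. Since $Y\ge0$, \eqref{model} forces $Y=0$ on $\{U\le0\}$. Hence $\dist(U+t,S)\ge|f(U+t)-Y|$, with equality at $t=0$, and
\[
L(\theta^*+h)-L(\theta^*)\ge\E\big(f(U+t)-f(U)\big)^2\ge\ns h^2/4 .
\]
The last step uses $z=f(z)-f(-z)$ and the symmetry of $X$. Given $X$, the mean increment of the loss lies in $[0,t^2]$, and it equals $t^21_{U>0}$ when $|t|<|U|$. We conclude from $\E[t^21_{U>0}]=\ns h^2/2$ and the Gaussian bound $\E[t^21_{|U|\le|t|}]\le C\ns h^3/\ns{\theta^*}$.

For (d), let $x=\ns\theta$ and let $\varphi$ be the angle between $\theta$ and $\theta^*$ for $\ns\cdot$. Standard normal variables with correlation $y$ satisfy $\E|G_1G_2|=\psi(y)$. Thus $L(\theta)=x^2+1-2x\psi(\rho\cos\varphi)$, and
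\begin{align*}
L(\theta)-L(\bar\theta)&=(x-\psi(\rho))^2+2x\big(\psi(\rho)-\psi(\rho\cos\varphi)\big),\\
\ns{\theta-\bar\theta}^2&=(x-\psi(\rho))^2+2x\psi(\rho)(1-\cos\varphi).
\end{align*}
As $\psi$ is even and convex, this gives the stated $\mu$ on $\{\cos\varphi\ge0\}$. A Taylor expansion at $(x,\varphi)=(\psi(\rho),0)$ gives $H$ and $\omega$.

In (c), the excess risk is $\E(|U+t|-|U|)^2$. Growth follows from the last display with $\rho=1$, after rescaling, and $\omega$ is bounded as in (b).
\end{proof}

\subsection{Discussion of the results}

The choice of preimages leaves the order of the error unchanged, but it does change the constant. Take in case (d)
\begin{equation}\label{spike}
\Sigma=\operatorname{diag}(I_k,d^{-1}I_d),\qquad k\sim\sqrt n,\qquad d\sim n^{3/2},
\end{equation}
with $\rho$ fixed and $\theta^*$ in the first block. Then $\lambda\sim1/n$, and Theorem \ref{thm:exact} gives
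\[
\ns{\hat\theta-\bar\theta}^2=(1+o_{\mathbb P}(1))\,(1-\psi(\rho)^2)\Big(\frac{k}{\gamma^2n}+\frac nd\Big).
\]
The cost of estimating the strong directions is multiplied by $\gamma^{-2}$, while the cost of absorbing the noise in the weak directions is unaffected.

Some thin shell condition is needed for $\bar\theta$ to be the target, because fluctuations of the norm reweight the loss \cite{Sh}. When $\|Z\|_2=\sqrt p$ and $A$ has condition number $\kappa$, this reweighting is easy to include. Our proofs use only that $S$ is a non-empty random closed set, and dividing $X$ and $S$ by $\|X\|_2$ does not change $\hat\theta$. The new design has subGaussian constant at most $\kappa K$, with $\tr\Sigma=1$ and $\|\Sigma\|\le\kappa^2/p$. If $2\kappa^2n/p\le\nu$, then $\lambda\ge1/(2n)$ and $\|\Sigma\|/\lambda\le\nu$. Hence $V\le\nu$ and $\pi_\nu=0$, and the theorems apply with Assumptions \ref{a:noise} and \ref{a:growth} read for the weighted loss.

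\section{Generalisation of minimum norm interpolators}

\subsection{Main result}

\begin{theo}\label{thm:pred}
Under the assumptions of Theorem \ref{thm:rate}, let $f$ be $C_{f'}$-Lipschitz and let $X_{n+1}$ be an independent copy of $X$. For every $t>0$, each of the inequalities
\begin{align*}
|f(X_{n+1}^\top\hat\theta)-f(X_{n+1}^\top\bar\theta)|&\le C\,C_{f'}\,t\sqrt{B+\sigma^2\nu},\\
|f(X_{n+1}^\top\hat\theta)-f(X_{n+1}^\top\theta^*)|&\le K\,C_{f'}\,t\Big(\ns{\bar\theta-\theta^*}+C\sqrt{B+\sigma^2\nu}\Big)
\end{align*}
holds with probability at least $1-2e^{-t^2}-Ce^{-n\nu}-\pi_\nu$.
\end{theo}

\begin{proof}
For fixed $h$, we have $\mathbb P(|X_{n+1}^\top h|>Kt\ns h)\le2e^{-t^2}$. Condition on the sample and use Theorem \ref{thm:rate}.
\end{proof}

\begin{cor}
Consider a sequence of problems satisfying Assumptions \ref{a:link}--\ref{a:growth} and $\Omega\succeq c_0\sigma^2\Sigma$, with $n\to\infty$ and $K,\mu,\sigma,c_0$ fixed. Suppose that $V\le c_1$ for a small enough $c_1=c_1(K,\mu,c_0)$, and that $\pi_\nu\to0$ for $\nu=\max(V,n^{-1/2})$. Then $\ns{\hat\theta-\bar\theta}\to0$ in probability if and only if $B+V\to0$. In that case, $\hat\theta$ is consistent for $\theta^*$ in $\ns\cdot$ if and only if $\ns{\bar\theta-\theta^*}\to0$.
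\end{cor}

\begin{proof}
Take $s=\sqrt{n\nu}$ in Theorem \ref{thm:rate}. Then $\Delta_s\le(c_1^{1/26}+o(1))(B+\sigma^2V+o(1))$, while $\cR_\Sigma\ge B+c_0\sigma^2V$. This gives the first equivalence. The second follows from the triangle inequality.
\end{proof}

\subsection{Comparison with previous results}

Up to constants, the bound of \cite[Theorem 3.1]{CC} is
\[
|\varepsilon_{n+1}|+t\ns{\theta^*}+\sqrt{(n/p)\log n}+t\|\varepsilon\|_{\psi_2}\sqrt{n/p}.
\]
It is stated for strictly monotonic links, with a probability that deteriorates with the $n$-th condition number of $A$. Theorem \ref{thm:pred} needs neither monotonicity nor differentiability, and it has no term $|\varepsilon_{n+1}|$, no logarithm and no condition number. When $\bar\theta=\theta^*$, the signal enters only through its unlearned part $(I-M)\theta^*$.

The ratio $n/p$ cannot take the place of $V$ for every $A$. Let $A$ be an orthogonal projector of rank $2n$ and $Z$ be uniform on the sphere, with $f(z)=z$, $\theta^*=0$ and standard normal noise. As $p\to\infty$ and then $n\to\infty$, the prediction error tends in law to a standard normal variable independent of $\varepsilon_{n+1}$. Its modulus therefore exceeds $|\varepsilon_{n+1}|$ with limiting probability $1/2$, so the bound of \cite{CC} requires some restriction on $A$.

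For the identity link, the order $B+\sigma^2V$ is known from \cite{BLLT,TB,LS} and the leading term from \cite{CM}, which is not limited to small $V$. We claim nothing new in that case. Shamir \cite{Sh} observed that invertible links lead to a misspecified linear problem, whose target generally differs from $\theta^*$. The recent works \cite{BS,ALSS} concern other norms in the linear model.

The closest work is \cite{ZDKS}. For Gaussian designs, and for the ReLU and the absolute value, it gives
\[
L(\hat\theta)\le(1+\delta)\Big(\sqrt{L(\bar\theta)}+\|\bar\theta\|_2\sqrt{\tr(\Sigma^\perp)/n}\Big)^2 .
\]
Here $\Sigma^\perp$ is the covariance left after removing $j\ge1$ directions, and $\delta$ contains a term of order at least $\sqrt{j/n}$. In example \eqref{spike}, this bounds the excess risk by $n^{-1/4}$ at best, whereas Theorem \ref{thm:rate} shows that its order is $n^{-1/2}$. On the other hand, \cite{ZDKS} allows heavier tailed responses and needs no growth condition. Without Assumption \ref{a:growth}, inequality \eqref{master} below still gives
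\[
L(\hat\theta)-L(\bar\theta)\le Cr\ns{\hat\theta-\bar\theta}+C\nu^{1/13}\big(r+\ns{\hat\theta-\bar\theta}\big)^2 .
\]
To our knowledge, sharp rates, lower bounds and leading constants were not previously available for non-injective links, even with Gaussian designs.

\section{Conclusion and perspectives}

We have determined the order and the leading term of the error of minimum norm interpolation for general continuous links. The results require $V$ to be below a small constant, and the exponent $1/26$ has not been optimised. For larger $V$, changes of preimage need not be sparse and a different analysis seems necessary. Our statements also concern global solutions of \eqref{mni}. It would be interesting to know when gradient methods reach a point with the same expansion.

\begin{thebibliography}{99}
\bibitem{ALSS} R. Adamczak, G. Lecu\'e, Z. Shang and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
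\bibitem{AFS} A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. \emph{NeurIPS}, 2012.
\bibitem{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.
\bibitem{BS} D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem{BHMM} M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CC} E. Caron and S. Chr\'etien. A finite sample analysis of generalisation for minimum norm interpolators in the ridge function model with random design. arXiv:2007.12882.
\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52, 2024.
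\bibitem{HMRT} T. Hastie, A. Montanari, S. Rosset and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50, 2022.
\bibitem{LS} G. Lecu\'e and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{Sh} O. Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022. arXiv:2201.11489.
\bibitem{TB} A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZDKS} L. Zhou, Z. Dai, F. Koehler and N. Srebro. Uniform convergence with square-root Lipschitz loss. \emph{NeurIPS}, 2023. arXiv:2306.13188.
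\end{thebibliography}

\appendix

\section{Proofs of Theorem \ref{thm:rate} and Theorem \ref{thm:exact}}\label{app:A}

The classical inequalities (C1)--(C4) used below are stated in Appendix \ref{app:C}.

\subsection{Computing the excess risk}

The set $\mathcal W=S-X^\top\bar\theta-\xi$ contains $0$ and describes the possible changes of preimage. Define the cost of a change $w\in\mathcal W$ and the best gain under a shift $t\in\R$ by
\[
\chi(w)=(\xi+w)^2-\xi^2\ge0,\qquad g(t)=\sup_{w\in\mathcal W}\big(2tw-\chi(w)\big).
\]
Then $\dist(X^\top\bar\theta+t,S)^2=(\xi-t)^2-g(t)$. The function $g$ is convex. Since the distance is at least $(|\xi|-|t|)_+$,
\begin{equation}\label{gbound}
0\le g(t)\le t^2+4|\xi||t| .
\end{equation}
Put $\cG(h)=\E g(X^\top h)$ and $\cL(h)=L(\bar\theta+h)-L(\bar\theta)$. We have
\[
0\le\cL(h)=\ns h^2-2h^\top\E[\xi X]-\cG(h)\qquad\text{for all }h.
\]
As $\cG\ge0$, the linear term must vanish. Therefore
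\begin{equation}\label{pop}
\E[\xi X]=0,\qquad\cL(h)=\ns h^2-\cG(h),\qquad0\le\cG(h)\le\ns h^2 .
\end{equation}
We will compare \eqref{mni} with the minimisation of
\[
Q(h)=\cL(h)+\lambda\|\bar\theta+h\|_2^2-2\zeta^\top h .
\]
Below, ``const'' denotes a possibly random term that does not depend on the optimisation variables. Completing the square gives
\begin{align}
Q(h)&=\|h-h_\Sigma\|_{\Sigma+\lambda I}^2-\cG(h)+\text{const}\label{Q1}\\
&=\|h-h_H\|_{H+\lambda I}^2+\cL(h)-h^\top Hh+\text{const}.\label{Q2}
\end{align}

\subsection{A change of variable}

Dividing $S$ and all parameter vectors by $r$, we assume that
\[
r=1,\qquad B\le1,\qquad\sigma\le\nu^{-1/2}.
\]
We also multiply each triple $(X_i,S_i,\xi_i)$ by an independent random sign. This changes neither the interpolators, nor $L$, $\zeta$, $\Omega$, nor the numbers $Z_i^\top MZ_i$. Thus $Z$ and $\xi$ may be assumed centred.

From now on, $a\lesssim b$ means $a\le C\log^C(1/\nu)\,b$, and $O(b)$ is a term of modulus $\lesssim b$. ``With high probability'' means outside an event of probability $Ce^{-n\nu}$. Put $q=2n\nu+\log n$. Since $n\nu\ge1$ and $\log n\le n\nu+\log(1/\nu)$, we have $q\lesssim n\nu$.

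We use three elementary facts repeatedly. A variable exceeds $e$ times its $L_s$ norm with probability at most $e^{-s}$. The $L_s$ norm of a maximum of at most $e^s$ variables is at most $e$ times the largest of their $L_s$ norms. Finally, for a uniformly random subset $J$ of $[n]=\{1,\dots,n\}$,
\begin{equation}\label{dec}
4\,\E_J1_{\{i\in J,\ j\notin J\}}=1\qquad(i\ne j).
\end{equation}
This decoupling, and the comparison with a Gaussian vector in Lemma \ref{lem:mom}, are standard devices; see \cite{RV}.

\subsection{Technical lemmas}

\begin{lem}\label{lem:lip}
If $\Psi$ is convex on a normed space and $0\le\Psi(x)\le\Lambda(1+\|x\|)^2$, then
\[
|\Psi(x)-\Psi(y)|\le4\Lambda(1+\|x\|+\|y\|)\|x-y\| .
\]
\end{lem}

\begin{proof}
Let $R=1+\|x\|+\|y\|$ and $z=y+R(y-x)/\|y-x\|$. By convexity, $(\Psi(y)-\Psi(x))/\|y-x\|\le\Psi(z)/R\le4\Lambda R$. Exchange $x$ and $y$ to conclude.
\end{proof}

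By \eqref{pop}, the functions $\cG$ and $\cL$ satisfy such a Lipschitz bound for $\ns\cdot$, with an absolute constant.

\begin{lem}\label{lem:mom}
For $s\ge2$ and deterministic $a\in\R^n$, $J\subset[n]$ and $U\in\R^{p\times p}$,
\begin{align}
\Big\|\,\big\|U\textstyle\sum_ja_jZ_j\big\|_2\Big\|_{L_s}&\le C\|a\|_2\big(\|U\|_F+\sqrt s\|U\|\big),\label{M1}\\
\Big\|\,\big\|U\textstyle\sum_{j\in J}\xi_jZ_j\big\|_2\Big\|_{L_s}&\le C\sigma\big(\sqrt{|J|}+\sqrt s\big)\big(\|U\|_F+\sqrt s\|U\|\big).\label{M2}
\end{align}
If $y\in\R^n$ has independent centred coordinates of $\psi_2$-norm at most $b$, then
\begin{equation}\label{M3}
\big\|\,\|y_J\|_2\big\|_{L_s}\le Cb\big(\sqrt{|J|}+\sqrt s\big).
\end{equation}
\end{lem}

\begin{proof}
Suppose that a random vector $W$ satisfies $\|x^\top W\|_{L_s}\le b\sqrt s\|x\|_2$ for all $x$. Let $G$ be an independent standard Gaussian vector. By Fubini's theorem and (C4),
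\[
c\sqrt s\,\big\|\|UW\|_2\big\|_{L_s}\le\|G^\top UW\|_{L_s}\le b\sqrt s\,\big\|\|U^\top G\|_2\big\|_{L_s}\le Cb\sqrt s\big(\|U\|_F+\sqrt s\|U\|\big).
\]
The hypothesis on $W$ follows from (C1) for \eqref{M1} and \eqref{M3}, and from (C2) and \eqref{pop} for \eqref{M2}.
\end{proof}

\begin{lem}\label{lem:bern}
Let $T\ge0$ satisfy $\E T\le C$ and $\|T\|_{\psi_1}\le C\nu^{-1/2}$. With probability at least $1-2e^{-s}$, the average $\bar T$ of $n'$ independent copies satisfies
\[
|\bar T-\E T|\lesssim\sqrt{\frac s{n'\sqrt\nu}}+\frac s{n'\sqrt\nu}.
\]
\end{lem}

\begin{proof}
Take $b=C\nu^{-1/2}\ge e$ with $\E e^{T/b}\le2$, and put $b_0=2b\log b$, so that $\mathbb P(T>b_0)\le2b^{-2}$. Splitting at $b_0$ and using Cauchy--Schwarz, we get for $j\ge2$
\[
\E T^j\le b_0^{j-1}\E T+\big(2(2j)!\,b^{2j}\big)^{1/2}(2b^{-2})^{1/2}\le j!\,(Cb_0)^{j-1}.
\]
Apply (C3).
\end{proof}

\begin{lem}\label{lem:hH}
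If $\mu\Sigma\preceq H\preceq\Sigma$, then $\ns{h_\Sigma}/2\le\ns{h_H}\le\ns{h_\Sigma}/\mu$, and $\ns{h_H}\le C$ with high probability. For $1\le s\le n\nu$, with probability at least $1-Ce^{-s}$,
\[
\big|\ns{h_H}^2-\cR_H\big|\le C\big(\sqrt{s/(n\nu)}+\nu^{1/3}\big).
\]
\end{lem}

\begin{proof}
We have $\Sigma^{1/2}h_\Sigma=T\Sigma^{1/2}h_H$, where $T=I-M(I-\Sigma^{-1/2}H\Sigma^{-1/2})$ satisfies $\|T-I\|\le1-\mu$. This proves the first claim. With $U=T^{-1}M$ and $W_i=\xi_iUZ_i$,
\[
\Sigma^{1/2}h_H=x+\frac1n\sum_iW_i,
\]
where $x$ is deterministic, $\|x\|_2\le C$, $\|U\|\le C$ and $\|U\|_F^2\le Cn\nu$. By \eqref{M2}, the variable $\|\frac1n\sum_{j\in J}W_j\|_2$ has $L_{2n\nu}$ norm at most $C$ for every $J$. This proves the second claim.

Now expand the square. By (C2), the term $\frac2n\sum_ix^\top W_i$ has $L_{2s}$ norm at most $C\sigma\sqrt{s/n}\le C\sqrt{s/(n\nu)}$. The same bound holds for $n^{-2}\sum_{i\ne j}W_i^\top W_j$: use \eqref{dec}, apply (C2) conditionally on the data outside $J$, and then the preceding moment bound.

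It remains to treat $n^{-2}\sum_i\|W_i\|_2^2$. By \eqref{M1}, the event $\|UZ_i\|_2^2\le Cq$ fails with probability at most $e^{-q}=e^{-2n\nu}/n$. Truncated to this event, $\|W_i\|_2^2/n$ has $\psi_1$-norm $\lesssim1$. By (C2), the average of the truncated variables is within $O(\sqrt\nu)$ of its mean with high probability. By Cauchy--Schwarz, truncation changes the mean by at most $Ce^{-q/2}\le C\sqrt\nu$.
\end{proof}

\subsection{Key lemma}

The following lemma, proved in Appendix \ref{app:B}, does not use Assumption \ref{a:growth}.

\begin{lem}\label{lem:key}
Let $\beta=\nu^{1/13}$. With probability at least $1-Ce^{-n\nu}-\pi_\nu$, problem \eqref{mni} has a solution and the following holds. For every solution $\hat\theta=\bar\theta+\hat h$, there is a vector $h'$ such that
\[
\ns{h'-\hat h}\le C\beta(1+\ns{\hat h})
\]
and
\[
Q(h')\le Q(h)+C\beta\big(1+\ns{\hat h}+\ns h\big)^2\qquad\text{whenever }\ns h\le e^{2n}.
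\]
\end{lem}

\subsection{End of the proofs}

Let $x=\ns{\hat h}$. Since $n\ge1/\nu$ is large, Lemma \ref{lem:hH} allows the choices $h=h_\Sigma$ and $h=h_H$ in Lemma \ref{lem:key}. Take first $h=h_\Sigma$. Use \eqref{Q1} and $\cG\ge0$, and replace $h'$ by $\hat h$ by means of Lemma \ref{lem:lip}. We obtain
\begin{equation}\label{master}
\ns{\hat h-h_\Sigma}^2\le\cG(\hat h)+C\beta(1+x)^2 .
\end{equation}
Assumption \ref{a:growth} says that $\cG(\hat h)\le(1-\mu)x^2$. Hence
\[
\ns{\hat h-h_\Sigma}\le(1-\mu/2)x+C\sqrt\beta(1+x).
\]
For small $\nu$, the triangle inequality gives first $x\le C$, and then
\[
\tfrac12\ns{h_\Sigma}-C\sqrt\beta\le x\le\tfrac2\mu\ns{h_\Sigma}+C\sqrt\beta .
\]
Squaring and applying Lemma \ref{lem:hH} proves Theorem \ref{thm:rate}.

We now know that $\ns{h'}$ and $\ns{h_H}$ are at most a constant $C_0$. The choice $h=h_H$ and \eqref{Q2} give
\[
\mu\ns{h'-h_H}^2\le2C_0^2\omega+C\beta .
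\]
This proves the expansion in Theorem \ref{thm:exact}. The statement on the squared distance follows from Lemma \ref{lem:hH}. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:B}

Put $\alpha=\nu^{1/12}$ and $m=\lceil n\sqrt\nu\rceil\le2n\sqrt\nu$. As in \cite{BLLT,TB,LS}, we split the spectrum. Let $P_1$ be the projector on the eigenvectors of $M$ with eigenvalue larger than $\alpha$, let $\mathcal H$ be its range, and let $P_2=I-P_1$ and $D=P_2\Sigma/\lambda$. Since $D=P_2M(I-M)^{-1}$ and $\tr M^2\le n\nu$,
\begin{equation}\label{split}
k:=\dim\mathcal H\le\frac{n\nu}{\alpha^2}\le m,\qquad\|D\|\le2\alpha,\qquad\|D\|_F\le2\sqrt{n\nu}\le2\alpha\sqrt m,\qquad\ns{P_2\bar\theta}\le2 .
\end{equation}
Let $\bX$ be the matrix with rows $X_i^\top$, let $\bxi=(\xi_i)_{i\le n}$, and let
\[
E=\frac{\bX P_2\bX^\top}{n\lambda}-I,\qquad\text{so that}\qquad E_{ij}=\frac1nZ_i^\top DZ_j-1_{i=j}.
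\]
Write $\ell_i=Z_i^\top MZ_i/n$. All bounds below hold with high probability on the event $\{\max_i|\ell_i-1|\le\nu^{2/3}\}$.

On $\R^n$ we use $\langle a,y\rangle=a^\top y/n$, $|a|_2=\langle a,a\rangle^{1/2}$, and the dual pair of norms
\[
|y|_*=\max_{|I|=m}\frac{\|y_I\|_2}{\sqrt m},\qquad|a|_\circ=\sup_{|y|_*\le1}\langle a,y\rangle .
\]
The second is a multiple of the $m$-support norm of \cite{AFS}. By duality, its unit ball is the convex hull of the $m$-sparse vectors of Euclidean norm at most $n/\sqrt m$. Moreover,
\begin{equation}\label{norms}
|a|_\circ\le|a|_2\le|a|_*,\qquad|a|_\circ\le\|a\|_1/n+\sqrt{m/n}\,|a|_2 .
\end{equation}
For the last inequality, note that if $|y|_*\le1$, then the $m$ largest coordinates of $y$ in modulus have Euclidean norm at most $\sqrt m$, and the others have modulus at most $1$.

\subsection{First part of the proof: the Gram matrix on sparse vectors}

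We claim that, for all $a\in\R^n$ and $h\in\mathcal H+\R P_2\bar\theta$,
\begin{equation}\label{gram}
|\bxi|_*\lesssim\nu^{-1/2},\qquad|\bX h|_*\lesssim\ns h,\qquad\frac{\ns{P_2\bX^\top a}}{n\lambda}\lesssim\alpha|a|_\circ,\qquad|Ea|_*\lesssim\alpha|a|_\circ .
\end{equation}
Let $s_0=10m\log(1/\nu)$. Then $q\le s_0\lesssim m$ and $\binom nm^25^{2m}\le e^{s_0}$. By \eqref{M3}, a vector $y$ with independent centred coordinates of $\psi_2$-norm at most $b$ satisfies
\begin{equation}\label{star}
\big\|\,|y|_*\big\|_{L_{s_0}}\lesssim b .
\end{equation}
This gives the first bound. It also gives the second, by taking a maximum over a $1/2$-net of the unit sphere of $\mathcal H+\R P_2\bar\theta$, with at most $5^{k+1}$ points.

Fix a unit vector $a$. By \eqref{M1} and \eqref{split}, the variable $\ns{P_2\bX^\top a}/\lambda=\|D\sum_ja_jZ_j\|_2$ has $L_{s_0}$ norm $\lesssim\alpha\sqrt m$. Taking a maximum over all supports of size $m$, and over a $1/2$-net for each of them, makes this bound uniform over $m$-sparse unit vectors. The description of the unit ball of $|\cdot|_\circ$ gives the third bound.

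Let $E^0$ be the off-diagonal part of $E$. By \eqref{dec},
\[
(E^0a)_i=\frac4n\,\E_J\Big[1_{i\in J}\,Z_i^\top D\sum_{j\notin J}a_jZ_j\Big].
\]
For fixed $J$, apply \eqref{M3} conditionally on the data outside $J$, and then \eqref{M1}. For $|I|=m$ and $\|a\|_2=1$, we get
\[
\big\|\,\|(E^0a)_I\|_2\big\|_{L_{s_0}}\le\frac Cn\big(\sqrt m+\sqrt{s_0}\big)\big(\|D\|_F+\sqrt{s_0}\|D\|\big)\lesssim\frac{\alpha m}n .
\]
A maximum over $I$, the supports and the nets shows that every $m\times m$ submatrix of $E^0$ has norm $\lesssim\alpha m/n$.

For the diagonal, a comparison of eigenvalues gives $-M^2/\alpha\preceq D-M\preceq M^2/\alpha$. By \eqref{M1} with $s=q$, we have $\max_i\|MZ_i\|_2^2\lesssim n\nu$. Hence
\begin{equation}\label{diag}
\max_i|E_{ii}|\lesssim\nu^{2/3}+\nu/\alpha\lesssim\alpha\sqrt\nu\le\alpha m/n .
\end{equation}
So every $m\times m$ submatrix of $E$ has norm $\lesssim\alpha m/n$, which is the fourth bound in \eqref{gram}.

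By \eqref{norms}, $\|E\|\lesssim\alpha$, so $\|E\|\le1/2$ for small $\nu$. In particular $\bX$ has rank $n$, and \eqref{mni} has a solution. Write $(I+E)^{-1}=I-F$. From $F=E-EF$, \eqref{gram} and \eqref{norms}, we get $|Fa|_*\lesssim\alpha|a|_\circ+\alpha|Fa|_*$. Therefore
\begin{equation}\label{F}
|Fa|_*\lesssim\alpha|a|_\circ .
\end{equation}

\subsection{Second part of the proof: the effect of the noise on the other observations}

For $J\subset[n]$, let $\phi_J=(n\lambda)^{-1}\sum_{j\in J}\xi_jP_2X_j$. By \eqref{M2} with $U=D$,
\begin{equation}\label{phi}
\big\|\,\ns{\phi_J}\big\|_{L_q}\lesssim\sqrt{|J|/n}+\sqrt\nu .
\end{equation}
Split $[n]$ into $N=\lceil\alpha^{-2}\rceil\le2n^{1/6}$ blocks $I_1,\dots,I_N$, with sizes between $n\alpha^2/4$ and $2n\alpha^2$. Define
\[
u=\phi_{[n]}-P_2\bar\theta,\qquad u_b=u-\phi_{I_b},\qquad\eta_i=X_i^\top\phi_{[n]\setminus I_b}\quad(i\in I_b).
\]
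The vector $u_b$ is independent of the data in $I_b$. We claim that
\begin{equation}\label{noise}
\ns u\lesssim1,\qquad\max_b\ns{u_b-u}\lesssim\alpha,\qquad|\eta|_*\lesssim1,\qquad|F\bxi-\eta|_*\lesssim\alpha .
\end{equation}
The first two bounds follow from \eqref{phi}, as $N\le e^q$.

For $i\in I_b$, put $y_i=X_i^\top\phi_{I_b\setminus\{i\}}$. By \eqref{dec}, $y=4\E_Jy^J$, where $y_i^J=1_{i\in J}X_i^\top\phi_{I_b\setminus J}$. Given the data outside $J$, the coordinates of $y^J$ are independent and centred, with $\psi_2$-norm at most $K\max_b\ns{\phi_{I_b\setminus J}}$. Then \eqref{star} and \eqref{phi} give $\|\,|y|_*\|_{L_q}\lesssim\alpha$. The same argument with the single block $[n]$ gives $|E^0\bxi|_*\lesssim1$.

By \eqref{gram} and \eqref{diag}, $|(E-E^0)\bxi|_*\lesssim\alpha$. Since $E^0\bxi=\eta+y$, it follows that $|\eta|_*+|E\bxi|_*\lesssim1$ and $|E\bxi-\eta|_*\lesssim\alpha$. Finally $F\bxi-E\bxi=-FE\bxi$, and \eqref{F} completes the proof of \eqref{noise}.

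\subsection{Third part of the proof: changes of preimage are sparse}

Call $w\in\R^n$ admissible if $w_i\in\mathcal W_i$ for all $i$, and put
\[
\bar\chi(w)=\frac1n\sum_i\chi_i(w_i),\qquad\bar g(t)=\frac1n\sum_ig_i(t_i)=\sup_{w\text{ admissible}}\big(2\langle t,w\rangle-\bar\chi(w)\big).
\]
We claim that every admissible $w$ satisfies
\begin{equation}\label{sparse}
|w|_\circ^2\lesssim1+\bar\chi(w).
\end{equation}

We first turn \eqref{pop} into a margin property. Let $\ell=Z^\top MZ/n$ and $\tau>0$. Take $h=\tau\sqrt{2/n}\,(\Sigma+\lambda I)^{-1/2}G$, where $G$ is an independent standard Gaussian vector. Then $\E\cG(h)\le\E\ns h^2=2\tau^2$. Given $(X,S)$, the variable $X^\top h$ has law $N(0,2\tau^2\ell)$. If $\ell\ge1/2$, it is above $\tau$ with probability at least $1/7$, and likewise below $-\tau$. As $g$ is convex with minimum $g(0)=0$, we obtain
\[
\E\big[(g(\tau)+g(-\tau))1_{\ell\ge1/2}\big]\le14\tau^2 .
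\]
By \eqref{gbound}, Lemma \ref{lem:bern} applies to this variable divided by $\tau^2$, for $\tau\ge1$. Use it with $s=q$ for the at most $n$ values $\tau\in\{1,2,4,\dots\}$ below $\nu^{-1/2}$. Since all $\ell_i\ge1/2$,
\begin{equation}\label{margin}
\frac1n\sum_i\big(g_i(\tau)+g_i(-\tau)\big)\lesssim\tau^2 .
\end{equation}
For $\tau\ge\nu^{-1/2}$, \eqref{margin} follows directly from \eqref{gbound} and \eqref{gram}.

By the definition of $g_i$, we have $2\tau|w_i|\le\chi_i(w_i)+g_i(\tau)+g_i(-\tau)$. Average over $i$, and choose a power of two $\tau\ge1$ within a factor $2$ of $\sqrt{1+\bar\chi(w)}$. This gives $\|w\|_1/n\lesssim\sqrt{1+\bar\chi(w)}$. Also,
\[
\frac mn|w|_2^2=\frac mn\big(\bar\chi(w)-2\langle\bxi,w\rangle\big)\le\bar\chi(w)+4\sqrt\nu\,|\bxi|_*|w|_\circ\lesssim\bar\chi(w)+|w|_\circ .
\]
By \eqref{norms}, $|w|_\circ\lesssim\sqrt{1+\bar\chi(w)}+\sqrt{|w|_\circ}$, and \eqref{sparse} follows.

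From \eqref{sparse} and the variational formula for $\bar g$, we get $0\le\bar g(t)\lesssim1+|t|_*^2$ for all $t\in\R^n$. Lemma \ref{lem:lip} then yields
\begin{equation}\label{glip}
|\bar g(t)-\bar g(t')|\lesssim(1+|t|_*+|t'|_*)\,|t-t'|_* .
\end{equation}

\subsection{Fourth part of the proof: a uniform law of large numbers}

For $h\in\mathcal H$, put $\rho_h=1+\ns h$ and $t_h=\bX(h-P_2\bar\theta)+\eta$. By \eqref{gram} and \eqref{noise}, $|t_h|_*\lesssim\rho_h$. We claim that
\begin{equation}\label{lln}
|t_h|_2^2-\bar g(t_h)=\cL(h+u)+O(\alpha\rho_h^2)\qquad\text{for all }h\in\mathcal H\text{ with }\ns h\le e^{2n}.
\end{equation}
For $j=0,\dots,3n$, take an $\alpha2^j$-net of the ball of radius $2^j$ of $(\mathcal H,\ns\cdot)$. Their union $\mathcal N$ can be chosen with at most $(3n+1)(3/\alpha)^k$ points. Every $h$ in \eqref{lln} is within $2\alpha\rho_h$ of $\mathcal N$.

Fix $h\in\mathcal N$ and a block $I_b$, and condition on the data outside $I_b$. For $i\in I_b$, we have $(t_h)_i=X_i^\top(h+u_b)$. Let $R=1+\ns{h+u_b}$. By \eqref{gbound} and \eqref{pop}, Lemma \ref{lem:bern} applies to both $(t_h)_i^2/R^2$ and $g_i((t_h)_i)/R^2$. Take
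\[
s=n\nu+\log(N|\mathcal N|)\lesssim\frac{n\nu}{\alpha^2},\qquad\text{for which}\qquad\frac s{|I_b|\sqrt\nu}\lesssim\frac{\sqrt\nu}{\alpha^4}=\alpha^2 .
\]
With high probability, for all blocks and all $h\in\mathcal N$,
\[
\frac1{|I_b|}\sum_{i\in I_b}\big[(t_h)_i^2-g_i((t_h)_i)\big]=\cL(h+u_b)+O(\alpha R^2).
\]
By \eqref{noise} and Lemma \ref{lem:lip}, the right-hand side is $\cL(h+u)+O(\alpha\rho_h^2)$. Averaging over the blocks proves \eqref{lln} on $\mathcal N$. Moving $h$ by at most $2\alpha\rho_h$ changes both sides by $O(\alpha\rho_h^2)$, by \eqref{gram}, \eqref{glip} and Lemma \ref{lem:lip}. This proves \eqref{lln}.

\subsection{Fifth part of the proof: block computation of the norm}

The rest of the argument is deterministic. As in \cite{BS}, we minimise over the weak directions first. A vector $\theta$ interpolates if and only if $\bX(\theta-\bar\theta)=\bxi+w$ for an admissible $w$. Fix $w$ and $h=P_1(\theta-\bar\theta)$, and put
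\[
a=w-\bX(h-P_2\bar\theta)=w-t_h+\eta .
\]
The constraint reads $\bX P_2\theta=\bxi+a$. Its least norm solution is
\begin{equation}\label{tail}
P_2\theta=\frac1{n\lambda}P_2\bX^\top(I-F)(\bxi+a).
\end{equation}
For this solution, $\lambda\|\theta\|_2^2$ equals
\[
\Phi(h,w)=\lambda\|P_1\bar\theta+h\|_2^2+\langle\bxi+a,(I-F)(\bxi+a)\rangle .
\]
Thus the solutions of \eqref{mni} correspond to the minimisers of $\Phi$. By \eqref{F} and \eqref{noise},
\begin{align*}
\langle\bxi+a,(I-F)(\bxi+a)\rangle&=\text{const}+|\bxi+a-\eta|_2^2-2\langle a,F\bxi-\eta\rangle-\langle a,Fa\rangle\\
&=\text{const}+|\bxi+w-t_h|_2^2+O\big(\alpha(1+|a|_\circ^2)\big).
\end{align*}
By \eqref{gram} and \eqref{sparse}, $|a|_\circ^2\lesssim\rho_h^2+\bar\chi(w)$. Also $\langle\bxi,t_h\rangle=\zeta^\top h+\text{const}$. Hence there is a number $\alpha'\lesssim\alpha$, smaller than $1/2$, such that
\begin{equation}\label{exp}
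\Phi(h,w)=\text{const}+\lambda\|P_1\bar\theta+h\|_2^2-2\zeta^\top h+|t_h|_2^2+\bar\chi(w)-2\langle w,t_h\rangle+\mathrm{err},
\end{equation}
with $|\mathrm{err}|\le\alpha'(\rho_h^2+\bar\chi(w))$ for all $h\in\mathcal H$ and all admissible $w$. By \eqref{glip},
\[
\inf_w\big[(1\pm\alpha')\bar\chi(w)-2\langle w,t_h\rangle\big]=-(1\pm\alpha')\,\bar g\Big(\frac{t_h}{1\pm\alpha'}\Big)=-\bar g(t_h)+O(\alpha\rho_h^2).
\]
Since $\phi_{[n]}=P_2\zeta/\lambda$, we have $P_2h_\Sigma=(I-M)u$, and so
\begin{equation}\label{u}
\ns{u-P_2h_\Sigma}\le\alpha\ns u\lesssim\alpha .
\end{equation}
Combining the last three displays with \eqref{lln} and Lemma \ref{lem:lip}, we obtain
\begin{equation}\label{profile}
\inf_w\Phi(h,w)=\text{const}+Q(h+P_2h_\Sigma)+O(\alpha\rho_h^2)\qquad(h\in\mathcal H,\ \ns h\le e^{2n}).
\end{equation}

\subsection{Final step of the proof}

Let $\hat\theta=\bar\theta+\hat h$ solve \eqref{mni}, and let $(\hat h_1,\hat w)$, with $\hat h_1=P_1\hat h$, be the corresponding minimiser of $\Phi$. Put
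\[
h'=\hat h_1+P_2h_\Sigma,\qquad\hat\rho=1+\ns{\hat h_1}\le1+\ns{\hat h}.
\]

We first check that \eqref{profile} applies to $\hat h_1$. We have $B=\lambda\bar\theta^\top M(I-M)\bar\theta$, and $M(I-M)\succeq\alpha(2e^n)^{-1}P_1$ by Assumption \ref{a:design}. Thus $\lambda\|P_1\bar\theta\|_2^2\le2ne^n$. By \eqref{gram} and $\nu\ge1/n$,
\[
\lambda\|P_1\bar\theta+\hat h_1\|_2^2\le\Phi(0,0)\le Cne^n .
\]
It follows that $\ns{\hat h_1}^2\le e^n\lambda\|\hat h_1\|_2^2\le Cne^{2n}\le e^{4n}$.

Next we compare $\hat h$ and $h'$. The inequality $\Phi(\hat h_1,\hat w)\le\Phi(\hat h_1,0)$ and \eqref{exp} give $\bar\chi(\hat w)\lesssim\hat\rho|\hat w|_\circ+\hat\rho^2$. By \eqref{sparse}, $|\hat w|_\circ\lesssim\hat\rho$, so the corresponding vector $a$ satisfies $|a|_\circ\lesssim\hat\rho$. Formula \eqref{tail} yields
\[
P_2\hat h-u=\frac1{n\lambda}P_2\bX^\top(a-Fa-F\bxi).
\]
By \eqref{gram}, \eqref{F} and \eqref{noise}, this vector has $\ns\cdot$ norm $\lesssim\alpha\hat\rho$. Together with \eqref{u}, this gives $\ns{\hat h-h'}\lesssim\alpha\hat\rho$.

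Finally, let $h\in\R^p$ satisfy $\ns h\le e^{2n}$, and put $v=P_2(h-h_\Sigma)$, so that $h-v=P_1h+P_2h_\Sigma$. Optimality and \eqref{profile} give
\[
Q(h')\le Q(h-v)+O\big(\alpha(\hat\rho+\ns h)^2\big).
\]
On the range of $P_2$, we have $\Sigma+\lambda I\succeq\Sigma/\alpha$. Moreover $\ns{P_2h_\Sigma}\lesssim1$. By \eqref{Q1} and Lemma \ref{lem:lip},
\begin{align*}
Q(h-v)-Q(h)&=\cG(h)-\cG(h-v)-\|v\|_{\Sigma+\lambda I}^2\\
&\le O(1+\ns h)\,\ns v-\ns v^2/\alpha\ \lesssim\ \alpha(1+\ns h)^2 .
\end{align*}
Since $\alpha\log^C(1/\nu)\le C\nu^{1/13}$, both assertions of the lemma follow. \qed

\section{Classical concentration bounds}\label{app:C}

We use $\|T\|_{\psi_j}=\inf\{b>0:\E\exp(|T|^j/b^j)\le2\}$. In (C1), (C2) and (C4), $s\ge2$ and $C$ is an absolute constant.

\begin{itemize}
\item[(C1)] If the $T_i$ are independent and centred, with $\|T_i\|_{\psi_2}\le b$, then $\|\sum_ia_iT_i\|_{L_s}\le Cb\sqrt s\|a\|_2$ \cite[Propositions 2.5.2 and 2.6.1]{Ve}.
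\item[(C2)] We have $\|TT'\|_{\psi_1}\le\|T\|_{\psi_2}\|T'\|_{\psi_2}$. If $T_1,\dots,T_n$ are independent, with $\|T_i\|_{\psi_1}\le b$, then $\|\sum_i(T_i-\E T_i)\|_{L_s}\le Cb(\sqrt{ns}+s)$ \cite[Lemma 2.7.7 and Theorem 2.8.1]{Ve}.
\item[(C3)] If $\E|T|^j\le j!\,b^{j-1}$ for all integers $j\ge2$, then for $s>0$ the average of $n$ independent copies of $T$ is within $2\sqrt{bs/n}+bs/n$ of $\E T$ with probability at least $1-2e^{-s}$ \cite[Theorem 2.10]{BLM}.
\item[(C4)] For a standard Gaussian vector $G$ and any matrix $U$, $\|\,\|UG\|_2\|_{L_s}\le\|U\|_F+C\sqrt s\|U\|$. This follows from Gaussian concentration \cite[Theorem 5.6]{BLM}.
\end{itemize}
Finally, the Hanson--Wright inequality \cite{RV} states that if $Z$ has independent centred coordinates with unit variance and $\psi_2$-norm at most $K$, then
\[
\mathbb P\big(|Z^\top MZ-\tr M|>t\big)\le2\exp\Big(-c\min\Big(\frac{t^2}{K^4\|M\|_F^2},\frac t{K^2\|M\|}\Big)\Big).
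\]

\end{document}
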